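# Minimax Class-prior Estimation from Positive and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the class prior can be estimated from positive and unlabeled data when the class posterior is Hölder smooth. For the penalized $L_1$ method, du Plessis, Niu and Sugiyama bounded the excess of a surrogate objective by $O(m^{-1/2})$, where $m$ is the smaller sample size. We first improve this to $O(m^{-1})$ for their analytic estimator, and observe that the minimizer of the surrogate is biased. We then find the minimax risk for the prior itself, up to constant factors, as a function of $m$ and of the mass and width of the purely positive region. A single estimator attains it without knowing the mass or the width. For a wide region the risk is of order $m^{-1/2}$. For a region of fixed mass and arbitrary shape it is of order $(\log m/m)^{s/(2s+d)}(\log m)^{-2}$, where $s$ is the smoothness and $d$ the dimension. This is faster than the posterior can be estimated at a single point.

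## 1 Introduction

We observe two independent samples,
$$x_1,\dots,x_n\overset{\text{i.i.d.}}{\sim}p_+,\qquad x'_1,\dots,x'_{n'}\overset{\text{i.i.d.}}{\sim}p=\pi p_++(1-\pi)p_-,$$
where $p_+$ and $p_-$ are the class-conditional densities. The task is to estimate the class prior $\pi$. Write $m=\min(n,n')$, and let $\eta=\pi p_+/p$ be the posterior probability of the positive class. The prior is identified when $\operatorname{ess\,sup}\eta=1$, since it is then the largest $\theta$ with $\theta p_+\le p$ almost everywhere (Blanchard et al., 2010). The set $\{\eta=1\}$ is called the *anchor set*.

Du Plessis et al. (2016) fit $\theta p_+$ to $p$ under a divergence that penalizes violations of this inequality. Their estimation error theorem controls a regularized objective in a fixed basis, and does not control the distance to $\pi$. Later bounds on that distance are of two kinds:

- Rates of order $m^{-1/2}$, up to logarithms, hold when a given family of sets, a kernel or a classifier isolates part of the anchor set (Scott, 2015; Ramaswamy et al., 2016; Garg et al., 2021).
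- Smoothness alone gives the rate $(\log m/m)^{s/(2s+d)}$ (Reeve and Kabán, 2019, for $s\le1$).

These bounds leave open how much an anchor set helps when it has to be found from the data.

To state the answer, fix $d\ge1$, $s>0$, $L>1$ and $0<\mu<1$, and let $\bar s=\lceil s\rceil-1$. For a function $f$ on $[0,1]^d$, let $\|f\|_s$ be the largest of the sup norms of its derivatives of order at most $\bar s$ and the $(s-\bar s)$-Hölder seminorms of those of order $\bar s$. For $a,r\in[0,1]$, let $\mathcal M(a,r)$ consist of the pairs $(p,\eta)$ such that:

- **(A1)** $p$ is a density on $[0,1]^d$ with $\mu\le p\le1/\mu$, and $\pi=\int\eta p\ge\mu$.
- **(A2)** $0\le\eta\le1$ and $\|\eta\|_s\le L$.
- **(A3)** $\eta=1$ on a nonempty measurable union $A$ of closed axis-parallel cubes of side $r$, and $\int_Ap_+\ge a$.

Cubes of side zero are points, so $r=0$ allows any shape. Neither $p$ nor $p_+$ needs to be smooth. Define
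$$h_m=\Big(\frac{\log m}{m}\Big)^{1/(2s+d)},\qquad G=\max(r,h_m)^{-d},\qquad\Lambda=\log(eG),$$
$$\rho_m(a,r)=\sqrt{\frac{G\Lambda}{m}}\;\min\Big\{1,\frac{\log(e/a)}{\Lambda}\Big\}^2,$$
with $\log(e/0)=\infty$. Our main result, Theorems 3 and 4, is that
$$\inf_{\hat\pi}\sup_{\mathcal M(a,r)}\mathbb E|\hat\pi-\pi|\asymp\rho_m(a,r).\tag{1}$$
For every $a_0<1$ there are $r_0>0$ and $m_0$ such that (1) holds uniformly over $a\le a_0$, $r\le r_0$ and $m\ge m_0$. Table 1 lists special cases.

**Table 1.** Minimax risk for the class prior.

| Width of the anchor set | Mass | Order of the risk |
|---|---|---|
| fixed $r\in(0,r_0]$ | $a\le a_0$ | $m^{-1/2}$ |
| $h_m\le r\le r_0$ | fixed $a\in(0,a_0]$ | $(mr^d)^{-1/2}(\log(1/r))^{-3/2}$ |
| $r=0$ | fixed $a\in(0,a_0]$ | $(\log m/m)^{s/(2s+d)}(\log m)^{-2}$ |
| $r=0$ | $a\le m^{-c}$, $c>0$ fixed | $(\log m/m)^{s/(2s+d)}$ |

The earlier upper bounds correspond to the first and last rows. The third row gains a factor $(\log m)^2$ over the bound from smoothness alone. It also shows that anchor mass by itself cannot give a parametric rate.

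We begin by sharpening the theorem of du Plessis et al. in their own setting. We next construct an estimator from a Chebyshev penalty, evaluated at many resolutions at once. We then analyze its consistency, stability and estimation error, and prove the matching lower bound.

## 2 Class-prior estimation via polynomial penalties

### 2.1 Over-estimation with a fixed basis

This subsection does not use (A1)–(A3). Fix $\lambda>0$ and basis functions $\varphi_1,\dots,\varphi_b$ with values in $[0,1]$. Put $P_\ell=\int\varphi_\ell p_+$ and $P'_\ell=\int\varphi_\ell p$. The population objective of the analytic penalized $L_1$ method (the case $c=\infty$ of du Plessis et al., 2016) is
$$F(\theta)=\frac1\lambda\sum_{\ell=1}^b(\theta P_\ell-P'_\ell)_+^2-\theta+1.$$
Its empirical version $\hat F$ uses sample averages. Let $\theta^*$ and $\hat\theta$ minimize $F$ and $\hat F$ on $[0,1]$. Theorem 8 of that paper gives $F(\hat\theta)-F(\theta^*)=O_p(m^{-1/2})$.

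**Theorem 1 (Fast rate and bias of the penalized $L_1$ method).** *For $0<\delta<1$, with probability at least $1-\delta$,*
$$|\hat\theta-\theta^*|\le\frac{5b}{\lambda}\sqrt{\frac{\log(e/\delta)}m},\qquad F(\hat\theta)-F(\theta^*)\le\frac{25b^2}{\lambda^2}\,\frac{\log(e/\delta)}m.$$
*Moreover, $\theta^*\ge\min\{1,\pi+\lambda/(2b)\}$.*

Thus, for a fixed basis and fixed $\lambda$, the estimator converges quickly, but its limit exceeds $\pi$ whenever $\pi<1$. From now on we study the distance to $\pi$ under (A1)–(A3).

Unless stated otherwise, $c$, $C$, $m_0$ and the constants in $\asymp$ are positive and depend only on $(d,s,L,\mu)$. We always assume $m\ge m_0$.

### 2.2 Reduction to local regression

Following Elkan and Noto (2008), we consider the problem of telling the two samples apart. Toss independent fair coins $Z_1,\dots,Z_m\in\{0,1\}$. Put $X_i=x_i$ if $Z_i=1$, and $X_i=x'_i$ otherwise. The pairs $(X_i,Z_i)$ are i.i.d., and the density $(p+p_+)/2$ of $X_i$ lies in $[\mu/2,\mu^{-2}]$. Their regression function and its maximum are
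$$g=\frac{p_+}{p_++p}=\frac{\eta}{\eta+\pi},\qquad\tau=\max g=\frac1{1+\pi}.$$
Since $\pi\ge\mu$, we have $\|g\|_s\le C$.

**Scales.** Let $h_*$ be the power of $2$ in $(h_m/2,h_m]$. A *scale* is a power of two $h\in[h_*,1]$. It partitions $[0,1]^d$ into $G_h=h^{-d}$ cubes of side $h$, called *cells*. Put
$$\Lambda_h=\log(eG_h),\qquad\sigma_h=\sqrt{G_h\Lambda_h/m}.$$
Note that $\sigma_{h_*}\asymp h_*^s$. Each scale has a target function $g_h$, a fitting degree and a depth $J$:

- At a *coarse* scale $h>h_*$, the target equals $\mathbb E[Z\mid X\in Q]$ on each cell $Q$. The degree and the depth are zero.
- At the *fine* scale $h=h_*$, the target is $g$ and the degree is $\bar s$. The depth is $J=\lfloor\zeta\log_2(1/h)\rfloor$, where $\zeta=\min(1/4,s/d)$.

In both cases $\tau_h:=\max g_h\le\tau$.

**Folds.** At scale $h$, keep the first $M=\lfloor\mu m/(4G_h)\rfloor$ pairs in each cell. If some cell has fewer, this scale returns $\hat\tau_h=0$. Otherwise use $\lceil M/2\rceil$ pairs per cell as a pilot sample. From the rest, form $K$ disjoint folds with $N$ pairs per cell, where
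$$K=\lfloor c_0\Lambda_h\rfloor,\qquad N=\lfloor M/(2\Lambda_h)\rfloor\asymp\sigma_h^{-2}.$$
The constant $c_0\in(0,1]$ is fixed in Theorem 2. Different scales reuse the same data.

**Fits.** Given $N'$ pairs in a cell, the *level-$j$ fit* is defined as follows. Divide the cell into $2^{jd}$ congruent cubes $S$, and put $n_S=N'2^{-jd}$. Let $\phi_S$ be a vector of basis polynomials for the fitting degree, orthonormal under the uniform distribution on $S$. For $x\in S$, the fit is
$$\phi_S(x)^\top\Gamma_S^{-1}\frac1{n_S}\sum_{X_l\in S}\phi_S(X_l)Z_l,\qquad\Gamma_S=\frac1{n_S}\sum_{X_l\in S}\phi_S(X_l)\phi_S(X_l)^\top,$$
provided that all eigenvalues of $\Gamma_S$ lie in $[\mu^3/4,4\mu^{-3}]$. Otherwise the fit is zero on $S$. At a coarse scale, the fit is just the average of the labels in the cell.

Write $\bar g$ for the level-0 fit from the pilot sample, and $\hat g_j^{(i)}$ for the level-$j$ fit from fold $i$.

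### 2.3 Partial distribution matching via a Chebyshev penalty

Let $\varepsilon_h=C_0\sigma_h$, with $C_0$ from Lemma 1 below. Define
$$\bar\tau=\sup\bar g,\qquad R=\{x:\bar g(x)\ge\bar\tau-2\varepsilon_h\},\qquad u=\frac{g_h-\bar\tau}{\varepsilon_h}.$$
The constraint $\theta p_+\le p$ is equivalent to $g\le1/(1+\theta)$. We write a candidate level $1/(1+\theta)$ as $\bar\tau+\varepsilon_ht$ with $t\in[-1,1]$, and charge it the penalty
$$\Psi(t)=\int_RT_K\Big(1+\frac{u(x)-t}2\Big)dx=\sum_{k=0}^K\chi_k(t)U_k,\qquad U_k=\int_Ru^k.$$
Here $T_K$ is the Chebyshev polynomial of degree $K$, and $\chi_k(t)$ is the coefficient of $u^k$ in $T_K(1+(u-t)/2)$.

We have $|T_K|\le1$ on $[-1,1]$ and $T_K(\cosh z)=\cosh(Kz)$. The penalty therefore reacts to violations as small as $\varepsilon_h/K^2$ in order. Inverting such a penalty is an idea of Carpentier et al. (2021), who used it for Gaussian sequences.

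### 2.4 Multilevel evaluation of the penalty

At the fine scale, the approximation error of a level-0 fit can be of order $\varepsilon_h$, far above $\varepsilon_h/K^2$. Refining every factor of $u^k$ would reduce this error, but would inflate the noise in every factor. We instead bound the *total* refinement across the factors. Put
$$D_0^{(i)}=\frac{\hat g_0^{(i)}-\bar\tau}{\varepsilon_h},\qquad D_j^{(i)}=\frac{\hat g_j^{(i)}-\hat g_{j-1}^{(i)}}{\varepsilon_h}\quad(1\le j\le J).$$
Let $\hat U_0=\operatorname{vol}(R)$, and for $1\le k\le K$ let
$$\hat U_k=\int_R\ \sum_{\substack{j_1,\dots,j_k\ge0\\j_1+\dots+j_k\le J}}\ \prod_{i=1}^kD_{j_i}^{(i)}(x)\,dx.\tag{2}$$
With $\hat\Psi(t)=\sum_k\chi_k(t)\hat U_k$, the output of scale $h$ is
$$\hat\tau_h=\bar\tau+\varepsilon_h\hat t,\qquad\hat t=\sup\big(\{-1\}\cup\{t\in[-1,1]:\hat\Psi(t)>2\}\big).$$
Finally, let $\hat\tau$ be the projection of $\max_h\hat\tau_h$ onto $[1/2,1]$, and set
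$$\hat\pi=1/\hat\tau-1.\tag{3}$$
This estimator depends on $(d,s,L,\mu)$ but not on $a$ or $r$. Averaging it over the coins makes it deterministic without increasing its risk.

## 3 Theoretical analysis

Section 3.1 treats the fits and the moments $\hat U_k$. Section 3.2 controls the penalty uniformly in $t$. Section 3.3 bounds the error of $\hat\pi$, and Section 3.4 shows that the bound cannot be improved. The proofs are collected in Appendix A.

### 3.1 Consistency

Write $\|Y\|_{L^v}=(\mathbb E|Y|^v)^{1/v}$ and $\Delta_h=\sup|\bar g-g_h|$.

For the analysis, continue the sequence $(X_i,Z_i)$ indefinitely, so that every cell receives $M$ pairs. At a given scale, the retained pairs are then independent across cells and i.i.d. within each cell. Lemmas 1–3 and Theorem 2 refer to this version. The proof of Theorem 3 shows that it agrees with the actual procedure except with probability $C/m$.

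**Lemma 1.** *For every scale $h$, point $x$, level $j\le J$ and $v\ge2$,*
$$|\mathbb E\hat g_j^{(i)}(x)-g_h(x)|\le C\sigma_h2^{-js},\qquad\|\hat g_j^{(i)}(x)-g_h(x)\|_{L^v}\le C_v\sigma_h2^{jd/2}.$$
*At coarse scales the bias is zero. Furthermore, $C_0\ge1$ can be chosen so that*
$$\mathbb E[\Delta_h\mathbf 1\{\Delta_h>\varepsilon_h\}]\le C\sigma_hh^{2s+d}.$$

Put $u^*=(\tau_h-\bar\tau)/\varepsilon_h$. When $\Delta_h\le\varepsilon_h$, we have $|\bar\tau-\tau_h|\le\varepsilon_h$, and hence
$$|u^*|\le1,\qquad\{g_h=\tau_h\}\subseteq R,\qquad-3\le u\le u^*\ \text{ on }R.\tag{4}$$

**Lemma 2.** *Let $\gamma=\min(d/4,s\zeta/2)$ and $v\ge2$. There is $B\ge1$, depending only on $(d,s,L,\mu,v)$, such that, conditionally on any pilot sample with $\Delta_h\le\varepsilon_h$,*
$$\|\hat U_k-U_k\|_{L^v}\le B^kh^\gamma,\qquad1\le k\le K.$$

Lemma 2 is the central estimate. At the fine scale, $U_k$ is a moment of the rescaled function $g$ itself, with no smoothing. It is estimated with polynomially small error, at a cost that is only exponential in $k$. This permits a degree $K$ of order $\log m$.

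### 3.2 Stability

Let $E_h$ be the event that $\Delta_h\le\varepsilon_h$ and $\sup_{|t|\le1}|\hat\Psi(t)-\Psi(t)|\le1$.

**Theorem 2 (Uniform deviation of $\hat\Psi$).** *The constant $c_0\in(0,1]$ can be chosen, depending only on $(d,s,L,\mu)$, so that at every scale*
$$\Pr(E_h^c)\le Ch^{2s+d},\qquad\mathbb E\big[|\hat\tau_h-\tau_h|\mathbf 1_{E_h^c}\big]\le C\sigma_hh^{2s+d}.$$

The second bound sums to $O(m^{-1/2})$ over the scales. For this reason, taking the maximum over scales costs no logarithmic factor.

### 3.3 Estimation error

**Lemma 3.** *Let $V_h=\operatorname{vol}\{g_h=\tau_h\}$. On $E_h$,*
$$0\le\tau_h-\hat\tau_h\le C\sigma_h\min\Big\{1,\frac{\log(e/V_h)}{\Lambda_h}\Big\}^2.$$

So no scale overshoots $\tau$ on its good event, and it suffices that one scale is accurate.

**Theorem 3 (Estimation error of $\hat\pi$).** *The estimator (3) satisfies, for all $a,r\in[0,1]$,*
$$\sup_{\mathcal M(a,r)}\mathbb E|\hat\pi-\pi|\le C\rho_m(a,r).$$

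For anchor sets of arbitrary shape, knowledge of $a$ can replace knowledge of $s$.

**Corollary 1 (Unknown smoothness).** *Given $d,L,\mu,a$ and $0<s_-<s_+$, there is an estimator whose risk on $\mathcal M(a,0)$ is at most $C\rho_m(a,0)$ for every $s\in[s_-,s_+]$. Here $C$ and $m_0$ depend only on $(d,L,\mu,s_-,s_+)$.*

### 3.4 Optimality

The lower bound uses two distributions that share many moments but have different right endpoints.

**Lemma 4.** *Let $K\ge1$ be an integer and $e^{-K}\le\alpha<1$. There are finitely supported probability measures $\nu_0,\nu_1$ on $[0,3]$ with equal moments up to order $K$, whose largest support points $w_0^*,w_1^*$ satisfy*
$$\nu_i(\{w_i^*\})\ge\alpha\quad(i=0,1),\qquad w_1^*-w_0^*\ge\frac{\log^2(1/\alpha)}{2K^2}.$$

**Theorem 4 (Lower bound).** *Let $\eta_0:[0,1]^d\to[0,1]$ satisfy $\|\eta_0\|_s<L$ and $\pi_0=\int\eta_0>\mu$. Suppose that $\eta_0=1$ on an axis-parallel cube $Q_0$, and let $0\le a_0<\operatorname{vol}(Q_0)/\pi_0$. There are $c,r_0,m_0>0$, depending also on $\eta_0$, $Q_0$ and $a_0$, such that for $a\le a_0$, $r\le r_0$, $m\ge m_0$ and every estimator $\tilde\pi$,*
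$$\sup_{\mathcal M(a,r)}\Pr\big(|\tilde\pi-\pi|\ge c\rho_m(a,r)\big)\ge\frac14.$$
*This remains true if the supremum is restricted to $\|p-1\|_\infty+\|\eta-\eta_0\|_\infty\le\sqrt{G\Lambda/m}$ and the density of the larger sample is known.*

The choice $\eta_0\equiv1$, $Q_0=[0,1]^d$ allows every $a_0<1$. Together with Theorem 3, it gives (1). Other choices of $\eta_0$ show that the same difficulty occurs at priors bounded away from one.

## 4 Related work

Blanchard et al. (2010) gave a consistent estimator under identifiability alone, and showed that no rate is possible at that generality. Scott (2015) obtained the rate $\sqrt{\log m/m}$ under an anchor condition, with a distribution-dependent constant. Ramaswamy et al. (2016) obtained parametric rates under kernel separability. Garg et al. (2021) did so when a given classifier has a purely positive top bin. Recently, de Juan et al. (2026) proved finite-sample bounds for the related label-noise problem by selective classification.

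These results need neither (A1) nor (A2), so they apply in situations that ours do not. Theorem 4 shows, however, that no parametric rate is uniform over $\mathcal M(a,0)$. This is so even though the anchor sets in its proof have nonempty interior and mass at least $a$.

Reeve and Kabán (2019) estimate the maximum of a Hölder regression function on general metric spaces. For a density bounded below, their Corollary 4 gives the rate in the last row of Table 1, which we do not claim as new. Theorem 3 is strictly faster whenever $\log(1/a)=o(\log m)$. Zhu et al. (2023), Hirose et al. (2026) and Li et al. (2026) identify the prior through other assumptions.

The closest work in technique is Carpentier et al. (2021). They estimate the smallest of $G$ Gaussian means when a fraction $a\le1/2$ of the means equal the minimum. For unit noise they find the risk $\log^2(1/a)/\log^{3/2}G$, using Chebyshev inversion and moment matching. Our rate has this form with noise level $\sqrt{G/m}$, and our coarse scales and lower bound adapt their approach to two samples. The fine scale needs more, because the anchor set may contain no cell, and all cell averages may miss $\tau$ by an amount of order $h_*^s$. Estimator (2) and Lemma 2 overcome this obstacle. To our knowledge, (1) is the first sharp minimax rate for the class prior in terms of anchor mass and width.

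Polynomial approximation and moment matching for nonsmooth functionals go back to Lepski et al. (1999); see also Cai and Low (2011) and Wu and Yang (2019). The index set in (2) is the sparse grid of Smolyak (1963). Robins et al. (2008) used a related truncation for higher-order $U$-statistics. Lemma 1 is standard local polynomial analysis, as in Audibert and Tsybakov (2007), and Corollary 1 uses the method of Lepski (1990).

## 5 Conclusion

We improved the estimation error bound of the analytic penalized $L_1$ method from $m^{-1/2}$ to $m^{-1}$. We then replaced the surrogate error by the error in the class prior and determined its minimax order, including all logarithmic factors. One estimator attains this order for every anchor mass and width in the range of (1). The results are theoretical: the constants are not optimized, the estimator uses $L$ and $\mu$, and we have not tested it numerically.

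## Appendix A. Proofs

### A.1 Proof of Theorem 1

Let
$$H(\theta)=F'(\theta)+1=\frac2\lambda\sum_\ell P_\ell(\theta P_\ell-P'_\ell)_+,$$
and define $\hat H$ likewise. Both functions are convex and vanish at zero. Hence $\theta^*>0$ and $H(\theta^*)\le1$, with equality if $\theta^*<1$. The same holds for $\hat\theta$ and $\hat H$. Put $\Delta=\sup_{[0,1]}|\hat H-H|$.

If $\hat\theta>\theta^*$, then $H(\theta^*)=1$, and convexity gives
$$\hat\theta/\theta^*\le H(\hat\theta)\le\hat H(\hat\theta)+\Delta\le1+\Delta.$$
The case $\hat\theta<\theta^*$ is symmetric, so $|\hat\theta-\theta^*|\le\Delta$. Since $\hat F(\hat\theta)\le\hat F(\theta^*)$,
$$F(\hat\theta)-F(\theta^*)\le(F-\hat F)(\hat\theta)-(F-\hat F)(\theta^*)\le\Delta|\hat\theta-\theta^*|\le\Delta^2.$$

Next,
$$\Delta\le\frac2\lambda\sum_\ell\big(2|\hat P_\ell-P_\ell|+|\hat P'_\ell-P'_\ell|\big).$$
The right side has mean at most $3b/(\lambda\sqrt m)$, because each $\varphi_\ell$ has variance at most $1/4$. Replacing one positive point changes it by at most $4b/(\lambda n)$, and replacing one unlabeled point by at most $2b/(\lambda n')$. By McDiarmid's inequality, with probability at least $1-\delta$,
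$$\Delta\le\frac b{\lambda\sqrt m}\Big(3+\sqrt{10\log(1/\delta)}\Big)\le\frac{5b}\lambda\sqrt{\frac{\log(e/\delta)}m}.$$

Finally, $P'_\ell\ge\pi P_\ell$ implies $H(\theta)\le(2b/\lambda)(\theta-\pi)_+$. If $\theta^*<1$, then $H(\theta^*)=1$ forces $\theta^*\ge\pi+\lambda/(2b)$. ∎

### A.2 Proof of Lemma 1

**Step 1: one cube.** Consider the fine scale and a cube $S$ of level $j$. Relative to the uniform distribution on a cell, the conditional density of $X$ lies in $[\mu^3/2,2\mu^{-3}]$. The eigenvalues of $\mathbb E\Gamma_S$ therefore lie in this interval.

By scale invariance, $|\phi_S|\le C$ on $S$. Each entry of $\Gamma_S$ is thus a sum of independent terms bounded by $C/n_S$, with total variance at most $C/n_S$. By Bernstein's inequality, the eigenvalue condition fails with probability at most $Ce^{-cn_S}$.

Here $n_S\ge N2^{-Jd}\ge ch^{-2s}h^{\zeta d}\ge ch^{-s}$. The failure probability is consequently $O(h^q)$ for every fixed $q$. On failure, the error of the fit on $S$ is at most one.

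Now condition on a design for which the eigenvalue condition holds. Evaluating the quadratic form $\Gamma_S$ at the constant polynomial shows that $S$ contains at most $Cn_S$ points. The fit is $\sum_l\omega_l(x)Z_l$ with $|\omega_l(x)|\le C/n_S$, so $\sum_l|\omega_l(x)|\le C$. These weights reproduce polynomials of degree $\bar s$. Taylor's theorem gives
$$\sup_{x\in S}\Big|\sum_l\omega_l(x)g(X_l)-g(x)\Big|\le C(2^{-j}h)^s\le C\sigma_h2^{-js}.$$
The rest of the error is
$$\xi(x)=\phi_S(x)^\top\Gamma_S^{-1}\frac1{n_S}\sum_{X_l\in S}\phi_S(X_l)\big(Z_l-g(X_l)\big).$$
It has conditional mean zero. Hoeffding's inequality, applied to each coordinate of the sum, gives
$$\Pr\Big(\sup_S|\xi|>z\ \Big|\ \text{design}\Big)\le Ce^{-cn_Sz^2}.\tag{5}$$

At a coarse scale, $\Gamma_S=1$ and the fit is an average of i.i.d. Bernoulli variables with mean $g_h$. It is unbiased, and its whole error satisfies (5) without conditioning.

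**Step 2: the folds.** For a fold, $n_S^{-1/2}\le C\sigma_h2^{jd/2}$. Step 1 then gives the first two bounds. The failure event is absorbed because $\sigma_h2^{-js}\ge ch^{2s}$ at the fine scale.

**Step 3: the pilot.** For the pilot, $n_S\ge c\Lambda_h/\sigma_h^2$. A union bound over cells gives, for all $z$ above a constant,
$$\Pr(\Delta_h>z\sigma_h,\ \text{no eigenvalue failure})\le CG_he^{-c\Lambda_hz^2}.$$
If $C_0$ is large enough, this is at most $Ch^{2s+d}e^{-cz^2/2}$ for all $z\ge C_0$. Integrating the tail gives the last bound of the lemma on the event of no failure. Failures occur only at the fine scale, with total probability $O(h^q)$ for every $q$. Since $\Delta_h\le C$ always, their contribution is absorbed. ∎

### A.3 Proof of Lemma 2

The folds are independent of each other and of the pilot sample, on which we condition. Write $|\mathbf j|=j_1+\dots+j_k$. By Lemma 1 and (4), there is a constant $B_0$ such that, for $x\in R$ and $j\le J$,
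$$|\delta_j(x)|\le B_0\,2^{-js},\qquad\|D_j^{(i)}(x)\|_{L^v}\le B_0\,2^{jd/2},\qquad\text{where }\delta_j=\mathbb ED_j^{(i)}.$$

**Step 1: bias.** At a coarse scale, $\delta_0=u$, so $\mathbb E\hat U_k=U_k$.

At the fine scale, define
$$\delta_{J+1}=u-\sum_{j=0}^J\delta_j=\frac{g-\mathbb E\hat g_J^{(i)}}{\varepsilon_h}.$$
After enlarging $B_0$, Lemma 1 gives $|\delta_{J+1}|\le B_02^{-(J+1)s}$. Expand $u^k=(\delta_0+\dots+\delta_{J+1})^k$. By independence of the folds, the terms with $|\mathbf j|\le J$ sum to the expectation of the integrand in (2). Therefore
$$|\mathbb E\hat U_k-U_k|\le B_0^k\sum_{|\mathbf j|\ge J+1}2^{-s|\mathbf j|}\le2^{-s(J+1)/2}\Big(\frac{B_0}{1-2^{-s/2}}\Big)^k.$$
By the choice of $J$, we have $2^{-s(J+1)/2}\le h^{s\zeta/2}$.

**Step 2: fluctuation.** The $L^v$ norm of a product of independent variables is the product of their norms. At each $x\in R$, the integrand in (2) therefore has $L^v$ norm at most
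$$B_0^k\sum_{|\mathbf j|\le J}2^{d|\mathbf j|/2}\le B_0^k\,2^{dJ}\sum_{\mathbf j}2^{-d|\mathbf j|/2}\le B_1^kh^{-d/4},\qquad B_1=\frac{B_0}{1-2^{-d/2}}.$$
Write $\hat U_k=\sum_QY_Q$, where $Y_Q$ is the integral over $R\cap Q$. Minkowski's inequality gives $\|Y_Q\|_{L^v}\le B_1^kh^{3d/4}$.

Each $Y_Q$ uses only fold data from the cell $Q$, so these $h^{-d}$ variables are independent. The Marcinkiewicz–Zygmund and Minkowski inequalities give
$$\|\hat U_k-\mathbb E\hat U_k\|_{L^v}\le C_v\Big(\sum_Q\|Y_Q\|_{L^v}^2\Big)^{1/2}\le C_vB_1^kh^{d/4}.$$
Adding the two bounds proves the lemma. The fold size $N$ does not depend on $c_0$, so neither does $B$. ∎

### A.4 Proof of Theorem 2

The recurrence $T_{k+1}(z)=2zT_k(z)-T_{k-1}(z)$ gives $|T_K(z)|\le5^K$ for complex $|z|\le2$. Cauchy's estimate on the circle $|u|=1$ then gives $|\chi_k(t)|\le5^K$ for $|t|\le1$.

Take $v=2(2s+d)/\gamma$, let $B$ be as in Lemma 2, and set $c_0=\gamma/(2d\log(10B))$. Then $(10B)^K\le Ch^{-\gamma/2}$. Conditionally on a pilot sample with $\Delta_h\le\varepsilon_h$,
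$$\Big\|\sup_{|t|\le1}|\hat\Psi(t)-\Psi(t)|\Big\|_{L^v}\le K(5B)^Kh^\gamma\le(10B)^Kh^\gamma\le Ch^{\gamma/2}.$$
By Markov's inequality, the supremum exceeds one with conditional probability at most $Ch^{2s+d}$. Lemma 1 also implies $\Pr(\Delta_h>\varepsilon_h)\le Ch^{2s+d}$. This proves the first claim.

We always have $|\hat\tau_h-\tau_h|\le\Delta_h+\varepsilon_h$. Hence
$$\mathbb E\big[|\hat\tau_h-\tau_h|\mathbf 1_{E_h^c}\big]\le\mathbb E[\Delta_h\mathbf 1\{\Delta_h>\varepsilon_h\}]+2\varepsilon_h\Pr(E_h^c)\le C\sigma_hh^{2s+d}.\qquad∎$$

### A.5 Proof of Lemma 3

By (4), the argument of $T_K$ in $\Psi(t)$ is at least $-1$ on $R$ for every $|t|\le1$. The integrand is therefore at least $-1$.

If $t\ge u^*$, the argument is also at most $1$. Then $\Psi(t)\le1$ and $\hat\Psi(t)\le2$. It follows that $-1\le\hat t\le u^*\le1$, and so
$$0\le\tau_h-\hat\tau_h=\varepsilon_h(u^*-\hat t)\le2\varepsilon_h.$$
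Put $z=\log(10/V_h)$. If $K\le z$, then $\Lambda_h\le(z+1)/c_0\le C\log(e/V_h)$, and this bound suffices. That includes the case $V_h=0$.

Suppose that $K>z$. Then $K\ge c_0\Lambda_h/2$. Let
$$t=u^*-2\big(\cosh(z/K)-1\big)\ge u^*-2(z/K)^2.$$
If $t<-1$, then $\hat t\ge t$ trivially. Otherwise, the integrand of $\Psi(t)$ equals $\cosh z\ge5/V_h$ on $\{g_h=\tau_h\}\subseteq R$. Hence $\Psi(t)\ge4$ and $\hat\Psi(t)\ge3$, so again $\hat t\ge t$. In both cases
$$u^*-\hat t\le2(z/K)^2\le C\log^2(e/V_h)/\Lambda_h^2.\qquad∎$$

### A.6 Proof of Theorem 3

**Step 1: cell counts.** The number of the first $m$ pairs that fall in a given cell is binomial, with mean at least $\mu m/(2G_h)\ge2M$. By Chernoff's bound, it is below $M$ with probability at most $\exp(-\mu m/(16G_h))$. There are at most $Cm$ cells over all scales, and $m/G_h\ge cm^{2s/(2s+d)}$. The actual procedure thus agrees with the continued version except with probability $C/m$. Since the loss is at most one, this adds at most $C/m$ to the risk.

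**Step 2: a suitable scale.** Since $p_+\le\mu^{-2}$, the set $A$ in (A3) has volume at least $\mu^2a$.

If $r<4h_*$, take $h^\circ=h_*$. Then $g_{h^\circ}=g=\tau$ on $A$.

If $r\ge4h_*$, let $h^\circ$ be the power of two in $(r/4,r/2]$, which is a coarse scale. Every cube of side $r$ in $A$ contains a cell, on which $g_{h^\circ}=\tau$. The cube is in turn contained in the concentric enlargement of that cell by a factor $7$. These enlargements cover $A$.

In both cases,
$$\tau_{h^\circ}=\tau,\qquad V_{h^\circ}\ge7^{-d}\mu^2a,\qquad G\le G_{h^\circ}\le4^dG.$$
Lemma 3 gives $\tau-\hat\tau_{h^\circ}\le C\rho_m(a,r)$ on $E_{h^\circ}$.

**Step 3: all scales.** On $E_h$ we have $\hat\tau_h\le\tau_h\le\tau$. Therefore
$$\Big|\max_h\hat\tau_h-\tau\Big|\le C\rho_m(a,r)+\sum_h|\hat\tau_h-\tau_h|\mathbf 1_{E_h^c}.$$
By Theorem 2, the sum has expectation at most
$$Cm^{-1/2}\sum_hh^{2s+d/2}\sqrt{\Lambda_h}\le Cm^{-1/2}.$$
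This term and the term from Step 1 are absorbed, because $\rho_m(a,r)\ge\sqrt{G/m}\,\Lambda^{-3/2}\ge cm^{-1/2}$.

Finally, $\tau\in[1/2,1]$, so the projection does not increase the error. The map $z\mapsto1/z-1$ is $4$-Lipschitz on $[1/2,1]$. ∎

### A.7 Proof of Corollary 1

The constants in the preceding proofs can be taken uniform over $s\in[s_-,s_+]$. Indeed, the fitting degree and $v$ are bounded above there, while $\zeta$, $\gamma$ and $1-2^{-s/2}$ are bounded away from zero. Also, $\|\eta\|_{s'}\le d\|\eta\|_s$ for $s'\le s$.

For each $s_k=s_-+k/\log m\le s_+$, run the fine scale with parameters $(s_k,dL)$, and call its output $\hat\tau^{(k)}$. Let $\rho^{(k)}$ be the value of $\rho_m(a,0)$ at smoothness $s_k$. Put $I_k=[\hat\tau^{(k)},\hat\tau^{(k)}+C\rho^{(k)}]$, with $C$ large enough for Lemma 3.

Theorem 2, Lemma 3 and Steps 1–2 of A.6 give $\Pr(\tau\notin I_k)\le C\log m/m$ whenever $s_k\le s$. Let $k^*$ be the largest such index. Except with probability $C\log^2m/m$, the intersection $I_0\cap\dots\cap I_{k^*}$ contains $\tau$.

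Take the largest $k$ for which $I_0\cap\dots\cap I_k$ is nonempty, and estimate $\tau$ by the left endpoint of this intersection. On the event above, this point and $\tau$ both lie in $I_{k^*}$. Since $0\le s-s_{k^*}\le1/\log m$, we have $\rho^{(k^*)}\le C\rho_m(a,0)$. Project the point onto $[1/2,1]$ and apply (3). The exceptional event adds at most $C\log^2m/m\le C\rho_m(a,0)$ to the risk. ∎

### A.8 Proof of Lemma 4

Let $1=z_0>\dots>z_K=-1$ be the points with $T_K(z_j)=(-1)^j$. Put
$$z^*=\cosh\frac{\log(1/\alpha)}K\in(1,2),\qquad T=T_K(z^*)=\cosh\log(1/\alpha)\le1/\alpha.$$
Lagrange interpolation gives, for every polynomial $f$ of degree at most $K$,
$$f(z^*)=\sum_jl_jf(z_j),\qquad l_j=\prod_{k\ne j}\frac{z^*-z_k}{z_j-z_k}.$$
The sign of $l_j$ is $(-1)^j$, and $l_0\ge1$. Taking $f=1$ and $f=T_K$ gives $\sum l_j=1$ and $\sum|l_j|=T$.

Writing $\delta_z$ for a point mass, the two measures
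$$\sum_{j\text{ even}}l_j\delta_{z_j}\qquad\text{and}\qquad\delta_{z^*}+\sum_{j\text{ odd}}|l_j|\delta_{z_j}$$
therefore have equal moments up to order $K$. Their common total mass is $(T+1)/2\le1/\alpha$. Their largest support points, $1$ and $z^*$, each carry mass at least one.

Normalize both measures and translate them by $1$. The bound on the gap follows from $\cosh z-1\ge z^2/2$. ∎

### A.9 Proof of Theorem 4

In this proof, constants may also depend on $\eta_0$, $Q_0$ and $a_0$.

**Step 1: perturbations.** Choose $\xi\in(0,1/2)$ with
$$a_1:=(1-\xi)^{d+1}\operatorname{vol}(Q_0)/\pi_0>a_0.$$
Fix a smooth function $\psi$ with compact support in $(0,1)^d$ such that $\psi\le1$, $\int\psi=0$, and $\psi=1$ on the central cube of side $1-\xi$. To obtain it, subtract from a smooth cutoff a multiple of a bump placed near the boundary.

Let $\bar h=\max(r,h_m)$, which is as small as we wish when $r_0$ is small and $m_0$ is large. Divide $Q_0$ into $I$ congruent cells $Q$, with lower corners $x_Q$ and side $h\in[2\bar h,4\bar h]$. Then $I\asymp G$ and $\log I\asymp\Lambda$. For $w\in[0,3]^I$, define
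$$f_w(x)=\beta\sum_Qw_Q\,\psi\Big(\frac{x-x_Q}h\Big),\qquad\beta=\kappa\sqrt{G\Lambda/m},$$
where $\kappa$ is a small constant. Since $G\le h_m^{-d}$, we have $\beta\le C\kappa h_m^s\le C\kappa h^s$. The bumps have disjoint supports, so $\|f_w\|_s\le C\kappa$ and $\|f_w\|_\infty\le C\beta$.

Apply Lemma 4 with $K=\lceil\log I\rceil$ and $\alpha=\max(a/a_1,I^{-1/2})$. Because $a\le a_0<a_1$, we have $\log(1/\alpha)\ge c\min\{\log(e/a),\Lambda\}$. With $t_i=\beta w_i^*$, this gives
$$t_1-t_0\ge c\rho_m(a,r).\tag{6}$$

Under hypothesis $i\in\{0,1\}$, draw the $w_Q$ independently from $\nu_i$. Then $f_w\le t_i$ everywhere. Call $w$ *typical* if at least $(1-\xi)\alpha I$ of its coordinates equal $w_i^*$. By Chebyshev's inequality, $w$ is atypical with probability at most $(\xi^2\alpha I)^{-1}\le\xi^{-2}I^{-1/2}\le1/8$.

For typical $w$, we have $f_w=t_i$ on a nonempty union $A$ of cubes of side $(1-\xi)h\ge r$. This set is also a union of cubes of side $r$, and
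$$\operatorname{vol}(A)\ge(1-\xi)^{d+1}\alpha\operatorname{vol}(Q_0)\ge\pi_0a.$$

**Step 2: models.** If $n\le n'$, set
$$p=1,\qquad\eta=\frac{\eta_0+f_w}{1+t_i},\qquad\text{so that}\qquad p_+=\frac{\eta_0+f_w}{\pi_0},\quad\pi=\frac{\pi_0}{1+t_i}.$$
If $n'<n$, set
$$p=1-f_w,\qquad\eta=\frac{(1-t_i)\eta_0}{1-f_w},\qquad\text{so that}\qquad p_+=\frac{\eta_0}{\pi_0},\quad\pi=(1-t_i)\pi_0.$$
Recall that $\int f_w=0$ and that $f_w$ is supported where $\eta_0=1$. For small $\kappa$, both cases give
$$0\le\eta\le1,\qquad\|\eta-\eta_0\|_s\le C\kappa,\qquad\|p-1\|_\infty+\|\eta-\eta_0\|_\infty\le C\beta.$$
So (A1), (A2) and the restriction stated in the theorem hold when $\kappa$ is small enough.

For typical $w$, we have $\eta=1$ and $p_+\ge1/\pi_0$ on $A$, which gives (A3). By (6), the values of $\pi$ under the two hypotheses differ by at least $c\rho_m(a,r)$.

**Step 3: the hypotheses are hard to distinguish.** Given $w$, the law of the data does not depend on $i$. Only a sample of size $m$ depends on $w$; the density of the other sample is fixed.

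Each of these $m$ points falls in a given cell with probability $q\le h^d/\pi_0$. This probability does not depend on $w$, because $\int\psi=0$. Outside $Q_0$ the density does not depend on $w$ either. Given that a point falls in $Q$, its rescaled position has density $1\pm\beta w_Q\psi$ on $[0,1]^d$, with the sign fixed by the case in Step 2.

Condition on which cell, if any, contains each point. Under either hypothesis the mixture law is then a product over cells. In a cell with $N_Q$ points at rescaled positions $z_l$, the difference of the two mixture densities is
$$\sum_{S\subseteq\{1,\dots,N_Q\}}(\pm\beta)^{|S|}\Big(\int w^{|S|}\,d(\nu_1-\nu_0)\Big)\prod_{l\in S}\psi(z_l).$$
The terms with $|S|\le K$ vanish. The products are orthogonal in $L^2$, since $\int\psi=0$. Hence the conditional total variation distance $\mathrm{TV}_Q$ in this cell satisfies
$$\mathrm{TV}_Q^2\le\sum_{k>K}\binom{N_Q}k\big(9\beta^2\|\psi\|_{L^2}^2\big)^k.$$
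Now $\mathbb E\binom{N_Q}k=\binom mkq^k\le(emq/k)^k$. For small $\kappa$,
$$9e\,mq\,\beta^2\|\psi\|_{L^2}^2\le C\kappa^2\Lambda\le e^{-4}K.$$
Therefore $\mathbb E\,\mathrm{TV}_Q^2\le\sum_{k>K}e^{-4k}\le I^{-4}$. The total variation distance between the two full mixtures is at most $\sum_Q\mathbb E\,\mathrm{TV}_Q\le1/I\le1/4$.

**Step 4: reduction to testing.** Given $\tilde\pi$, select the hypothesis whose value of $\pi$ is nearer to it. By Step 3, the two error probabilities of this test sum to at least $3/4$. Discarding atypical $w$ removes at most $1/4$ from the sum.

Thus, for some $i$ and some typical $w$, the test errs with probability at least $1/4$. The corresponding model belongs to $\mathcal M(a,r)$. Whenever the test errs, $|\tilde\pi-\pi|$ is at least half the separation found in Step 2. ∎
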